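\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\operatorname{val}}
\newcommand{\PP}{\mathcal{P}}

\title{Generalized Minimax Q-learning Converges Without Discounting in Every Finite Zero-Sum Stochastic Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the min-max value of a two-player zero-sum stochastic game from sampled transitions. Diddigi, Kamanchi and Bhatnagar proved that generalized minimax Q-learning converges when the discount factor $\alpha$ is below one and the relaxation parameter $w$ is at most a model-dependent number $w^*$. We show that discounting is not needed. With the same update rule and step-size conditions, and for every $0<w<2w^*$, the iterates divided by an explicit scalar converge almost surely, uniformly over $\alpha\in[0,1]$. At $\alpha=1$ they yield the long-run average value of Mertens and Neyman. The result holds in every finite game. The value may depend on the initial state, and the average-payoff Bellman equation may have no solution. We then treat asynchronous updates and obtain asymptotically optimal strategies from the iterates. Finally, for $w\le1$ we prove a finite-time bound, which is of order $n^{-1/3}$ up to logarithms in every turn-based game and every multichain Markov Decision Process.
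\end{abstract}

\section{Introduction}
In a two-player zero-sum stochastic game, two agents act simultaneously in a shared state. Their actions determine a payment from the second agent to the first, and the distribution of the next state. The payments may be discounted by a factor $\alpha<1$ or averaged over the long run. A finite game has a min-max value under either criterion \cite{shapley,mn}.

When the transition probabilities are unknown, the value has to be learned from samples. Littman \cite{littman} introduced minimax Q-learning for this task. Diddigi, Kamanchi and Bhatnagar \cite{dkb} added a relaxation parameter $w$. They proved almost sure convergence for $\alpha<1$ and $0<w\le w^*$, where $w^*$ is determined by the self-transition probabilities. Later work gives finite-time bounds \cite{lee}, a multi-step variant \cite{mmql} and a version with function approximation \cite{deep}. All of these treat discounted games.

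Convergence results without discounting have required structure on the model. Relative value iteration Q-learning converges in unichain Markov Decision Processes (MDPs) \cite{abb} and in weakly communicating ones \cite{wys}. Q-learning converges in a class of stochastic shortest path games \cite{yu}. Stochastic iterations of a nonexpansive map are analyzed in \cite{bc} when the map has a fixed point. In each case the iterates approach the solutions of a Bellman equation. In a general game, the equation with a constant average payoff has no solution, as two absorbing states with different payoffs already show. The undiscounted iterates then drift apart, and the variance of the sampling noise grows without bound.

The long-run value can be estimated by other means. One can store an empirical model and use the continuity theorem of \cite{solan}, or solve a sequence of games with discount factors tending to one. For average-reward MDPs there are also model-free methods designed for optimal sample complexity \cite{zc}. Our question is whether the Q-learning recursion itself finds the value, and we show that it does. To our knowledge this is new even for standard Q-learning in multichain MDPs. Our results are the following.
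\begin{itemize}
\item We prove that the normalized iterates converge almost surely, uniformly in $\alpha\in[0,1]$, in every finite game (Theorem \ref{main}). For $w<2w^*$ we need only $\sum\g_n=\infty$ and $\sum\g_n^2<\infty$. For $\g_n=cn^{-\beta}$ with $2/3<\beta<1$, every $w>0$ is allowed.
\item We prove the same for asynchronous updates with sample-average step-sizes and every $w>0$ (Theorem \ref{async}).
\item In the two cases that allow every $w$, we obtain asymptotically optimal strategies for long undiscounted games (Corollary \ref{play}).
\item We give a finite-time bound for $\alpha=1$ and $w\le1$ whose noise term does not grow with the horizon, apart from a logarithm (Theorem \ref{rate}).
\end{itemize}
Several of our tools are known. The stability of the value under relative changes of the transition probabilities is due to Solan \cite{solan}. The comparison of value iteration with discounted values of bounded variation is due to Neyman \cite{neyman}, and Vigeral \cite{vigeral} studied the noiseless small-step iteration. Unrolling a gap-increasing update into an average appears in \cite{kozuno}. Measuring noise against the running maximum of the iterates, and comparison by monotonicity, go back to \cite{tsitsiklis}. The new steps are a pathwise noise inequality (Lemma \ref{noise}) and a comparison argument that absorbs the growing noise although the update is neither contractive nor monotone (Lemma \ref{compare}).

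\section{Background and Preliminaries}
The game has a finite state set $S$ and finite action sets $U$ and $V$ for the maximizer (agent 1) and the minimizer (agent 2). For $a=(i,u,v)\in A:=S\times U\times V$, the payoff is $r(a)$ and the next state has distribution $p(\cdot|a)$. After scaling, $|r|\le1$. We write $(PJ)(a)=\sum_yp(y|a)J(y)$. A vector $J\in\R^S$ is also viewed as the table $J(i,u,v)=J(i)$, and a scalar as a constant vector. Inequalities and absolute values are componentwise, and $\|\cdot\|$ is the largest absolute entry.

For $Q\in\R^A$, let $\V[Q](i)$ be the value in mixed strategies of the matrix game $Q(i,\cdot,\cdot)$. The map $\V$ is monotone, and
\begin{equation}\label{val}
\V[cQ+J]=c\V[Q]+J\quad(c\ge0),\qquad \|\V[Q]-\V[Q']\|\le\|Q-Q'\|.
\end{equation}
Exchanging the agents and negating the table negates $\V$. We use this symmetry to turn upper bounds into lower bounds. We also use the following classical results.

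\begin{theorem}[\cite{shapley,bk,mn}]\label{classical}
For $\alpha<1$, the discounted value $J^*_\alpha$ is the unique solution of $J=\V[r+\alpha PJ]$, and both agents have optimal stationary strategies. The normalized value $g_\alpha=(1-\alpha)J^*_\alpha$ has a limit $g_1$ as $\alpha\uparrow1$. There are $C$ and $\nu\in(0,1]$, depending on the game, such that
\begin{equation}\label{puiseux}
\|g_\alpha-g_1\|\le C(1-\alpha)^\nu,\qquad 0\le\alpha\le1.
\end{equation}
The vector $g_1$ is the value of the long-run average game and the limit of the values of the $N$-stage average-payoff games.
\end{theorem}

In MDPs and turn-based games one can take $\nu=1$. Indeed, pure stationary strategies are then optimal, so each $g_\alpha$ is given by one of finitely many bounded rational functions of $\alpha$.

For $w>0$ and $\alpha\in[0,1]$, define
\[
q_\alpha=w\big((1-\alpha)r+\alpha Pg_\alpha\big)+(1-w)g_\alpha .
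\]
For $\alpha<1$, the table $Q^\dagger=q_\alpha/(1-\alpha)$ is the limit found in \cite{dkb}. By \eqref{val} and continuity, $\V[q_\alpha]=g_\alpha$ for all $\alpha\in[0,1]$. Finally, let
\[
p_0=\min_{i,u,v}p(i|i,u,v),\qquad w^*=\frac1{1-p_0}\in[1,\infty].
\]
The bound imposed on $w$ in \cite{dkb} is $1/(1-\alpha p_0)$, which is at most this $w^*$.

\section{The Normalized Algorithm}
Algorithm \ref{alg} keeps the update of \cite{dkb}, allows $\alpha=1$, and rescales the output. Put
\begin{equation}\label{horizon}
\eta_k=w\g_k,\qquad t_n=\sum_{k=1}^n\eta_k,\qquad h_n=\int_0^{t_n}e^{-(1-\alpha)t}\,dt .
\end{equation}

\begin{algorithm}[ht]
\caption{Normalized generalized minimax Q-learning}\label{alg}
\textbf{Input:} $\alpha\in[0,1]$, $w>0$, deterministic step-sizes $\g_k\ge0$, a table $Q_0$.
\begin{algorithmic}[1]
\For{$k=1,\dots,n$}
\State $J_k=\V[Q_{k-1}]$
\For{$a=(i,u,v)\in A$}
\State draw $Y_k(a)\sim p(\cdot|a)$ independently of the past
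\State $Q_k(a)=(1-\g_k)Q_{k-1}(a)+\g_k\big[w\big(r(a)+\alpha J_k(Y_k(a))\big)+(1-w)J_k(i)\big]$
\EndFor
\EndFor
\State \textbf{return} $Q_n/h_n$ and $\V[Q_n]/h_n$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{contains}
Suppose $\sum\g_k=\infty$. For fixed $\alpha<1$ we have $h_n\to1/(1-\alpha)$, so $Q_n/h_n\to q_\alpha$ is the statement $Q_n\to Q^\dagger$ of \cite[Theorem 2]{dkb}. For $\alpha=1$ we have $h_n=t_n$, and the value is read from the growth rate of the iterates.
\end{remark}

\section{Convergence Analysis}
We run the algorithm for all $\alpha$ on the same samples. The table $Q_0$ may depend on $\alpha$, provided $\sup_\alpha\|Q_0\|<\infty$. Constants $C$ may depend on the game and on $w$, but never on $\alpha$, on the iteration, or on the tolerance $\eps$ below. In the lemmas, $\g_k\in[0,1]$ and $\sum\g_k=\infty$. Let $\pi_{j,k}=\prod_{l=j+1}^k(1-\g_l)$. Telescoping, together with $(1-\g)^\sigma\le1-\sigma\g$, gives
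\begin{equation}\label{tele}
\sum_{j\le k}\g_j\pi_{j,k}\le1,\qquad \sum_{k\ge j}\g_{k+1}\pi_{j,k}^\sigma\le\frac1\sigma\quad(0<\sigma\le1).
\end{equation}
Put $M_k=1+\max_{j\le k}\|Q_j\|$, and note that $\sup_\alpha M_k<\infty$ for each $k$. Define $Z_0=0$ and $Z_k=(1-\g_k)Z_{k-1}+\g_kJ_k$, so that $\|Z_k\|\le M_k$. Define the table $\zeta_k$ by
\begin{equation}\label{Qdec}
Q_k=w(r+\zeta_k+\alpha PZ_k)+(1-w)Z_k .
\end{equation}
We begin by showing that $Z_k$ follows a perturbed value iteration.

\begin{lemma}\label{dec}
For any sequence $Q_k$ with $J_k=\V[Q_{k-1}]$,
\begin{equation}\label{Zrec}
Z_{k+1}=(1-\eta_{k+1})Z_k+\eta_{k+1}\V[r+\zeta_k+\alpha PZ_k].
\end{equation}
For Algorithm \ref{alg}, with $(\widehat P_jJ)(a)=J(Y_j(a))$, we also have $\|J_{j+1}-J_j\|\le(2w+2)\g_jM_j$ and
\begin{equation}\label{zeta}
\zeta_k=\pi_{0,k}(Q_0/w-r)+\alpha\sum_{j=1}^k\g_j\pi_{j,k}(\widehat P_j-P)J_j .
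\end{equation}
\end{lemma}
\begin{proof}
By \eqref{val} and \eqref{Qdec}, $J_{k+1}=w\V[r+\zeta_k+\alpha PZ_k]+(1-w)Z_k$, which gives \eqref{Zrec}. The increment bound follows from $\|J_{j+1}-J_j\|\le\|Q_j-Q_{j-1}\|$. For \eqref{zeta}, unroll the update and use $Z_k=\sum_j\g_j\pi_{j,k}J_j$.
\end{proof}

Next we build an upper reference for $Z_k$ by allowing small changes of the transitions in favor of agent 1. For $0\le\eps\le1/2$, let $\PP_\eps$ be the set of transition kernels $P'$ with $|p'(y|a)-p(y|a)|\le\eps p(y|a)$ for all $a,y$. Put
\[
(P^\eps J)(a)=\max_{P'\in\PP_\eps}(P'J)(a),\qquad T^\eps J=\V[r+P^\eps J].
\]
The map $T^\eps$ is monotone and commutes with the addition of scalars, so it is nonexpansive. Hence, for each $x\ge0$, there is a unique $f^\eps(x)\in\R^S$ with
\begin{equation}\label{fdef}
T^\eps\big(xf^\eps(x)\big)=(1+x)f^\eps(x).
\end{equation}
We have $\|f^\eps(x)\|\le1$ and $f^0(x)=g_{x/(1+x)}$.

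\begin{lemma}\label{robust}
For $0\le\eps\le1/2$ and $0\le x\le x'$:
\begin{enumerate}
\item[(i)] $\|f^\eps(x')-f^\eps(x)\|\le2(x'-x)/(1+x')$;
\item[(ii)] $\|f^\eps(x)-g_1\|\le C(\eps+(1+x)^{-\nu})$;
\item[(iii)] the total variation of $f^\eps$ on $[x,\infty)$ is at most $C(\eps+(1+x)^{-\nu})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With $\beta=x/(1+x)$, equation \eqref{fdef} reads $f=\V[(1-\beta)r+\beta P^\eps f]$. Comparing it with the equation for $\beta'=x'/(1+x')$ gives $\|f'-f\|\le2(\beta'-\beta)+\beta\|f'-f\|$, which is (i).

(ii) Choose $P'\in\PP_\eps$, row by row, with $P'f^\eps(x)=P^\eps f^\eps(x)$. Then $f^\eps(x)$ is the normalized $\beta$-discounted value of the game with kernel $P'$. We now argue as in \cite{solan}. Fix a pair of stationary strategies with transition matrix $\Pi$ and mean payoff vector $\bar r$. Its normalized payoff is $G\bar r$, where $G=(I+x(I-\Pi))^{-1}$ is a stochastic matrix.

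By the matrix-forest theorem \cite{forest}, each entry of $G$ is a ratio of polynomials in the numbers $x\Pi(i,y)$, $i\ne y$, with nonnegative coefficients and degree at most $|S|$. Replacing $P$ by $P'$ multiplies each of these numbers by a factor in $[1-\eps,1+\eps]$. Each entry of $G$ is therefore multiplied by a factor in $[1/\rho,\rho]$, where $\rho=((1+\eps)/(1-\eps))^{|S|}$. The payoff changes by at most $\rho-1\le C\eps$ for every pair, and hence so does the value. Now apply \eqref{puiseux}.

(iii) By the Tarski--Seidenberg theorem, the graph of $(\eps,x)\mapsto f^\eps(x)$ is semialgebraic. The fibers of a semialgebraic set have a bounded number of connected components \cite{bcr}. So there is $K$ such that $\{x:f^\eps(x)(i)=z\}$ has at most $K$ components for all $\eps,i,z$. For fixed $\eps$ and $i$, only countably many of these level sets contain an interval. The others have at most $K$ points.

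By Banach's indicatrix theorem, the variation of a continuous function is the integral over $z$ of the cardinality of its level set. The variation of each coordinate on $[x,\infty)$ is thus at most $K$ times its oscillation there, and (ii) bounds the oscillation.
\end{proof}

Let $\omega(h)=\int_0^h(1+z)^{-\nu}dz$. The ratio $\omega(h)/h$ decreases to zero.

\begin{lemma}\label{reference}
Let $\alpha\ge1/2$, and suppose $\eta_k\le\eps\le1/2$ for $k>s$. Put
\[
X_k=h_kf^\eps(\alpha h_k),\qquad e_k=\big\|X_{k+1}-(1-\eta_{k+1})X_k-\eta_{k+1}T^\eps(\alpha X_k)\big\|.
\]
For $k\ge s$, both $\|X_{k+1}-X_k\|$ and $e_k$ are at most $3(h_{k+1}-h_k)$. For $n\ge s$,
\[
\|X_n-h_ng_1\|+\sum_{k=s}^{n-1}e_k\le C\big(\eps h_n+\omega(h_n)\big).
\]
\end{lemma}
\begin{proof}
Write $f_k=f^\eps(\alpha h_k)$ and $\Delta_k=h_{k+1}-h_k$. Then
\[
X_{k+1}-X_k=\Delta_kf_k+h_{k+1}(f_{k+1}-f_k),
\]
and the last term has norm at most $2\Delta_k$ by Lemma \ref{robust}(i). By \eqref{fdef} and \eqref{horizon},
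\[
T^\eps(\alpha X_k)-X_k=(1-(1-\alpha)h_k)f_k=e^{-(1-\alpha)t_k}f_k .
\]
Also $\Delta_k\le\eta_{k+1}e^{-(1-\alpha)t_k}\le e^\eps\Delta_k\le(1+2\eps)\Delta_k$. Hence
\[
e_k\le2\eps\Delta_k+h_{k+1}\|f_{k+1}-f_k\|\le3\Delta_k .
\]
If $k\ge s$ and $h_{k+1}>z$, then $1+\alpha h_k\ge(1+z)/2$. Lemma \ref{robust}(iii) therefore gives
\[
\sum_{k=s}^{n-1}h_{k+1}\|f_{k+1}-f_k\|
=\int_0^{h_n}\sum_{\substack{s\le k<n\\h_{k+1}>z}}\|f_{k+1}-f_k\|\,dz\le C\big(\eps h_n+\omega(h_n)\big).
\]
The bound on $X_n-h_ng_1$ follows from Lemma \ref{robust}(ii) and $h(1+h/2)^{-\nu}\le2\omega(h)$.
\end{proof}

We turn to the noise. For polynomial step-sizes, the direct estimate of \eqref{zeta} has order $\sqrt{\g_k}M_k$. Without a contraction these errors add up, and $\sum\g_k^{3/2}$ may diverge. The next lemma splits the noise into a summable part and a part that gives less weight to the distant past. It holds for all slowly varying sequences at once, which is what yields uniformity in $\alpha$.

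\begin{lemma}\label{noise}
Let $\g_k\le1/2$ and $\sum\g_k^2<\infty$. Let $c_j$ be martingale differences with $|c_j|\le1$, and fix $\kappa\in(1,2)$ and $\theta\in(0,1]$. There are random $\xi_k\ge0$ such that, almost surely, $\xi_k\to0$, $\sum\g_{k+1}\xi_k<\infty$, and
\[
\Big|\sum_{j=1}^k\g_j\pi_{j,k}c_jx_j\Big|\le\theta\sum_{j=1}^k\g_j\pi_{j,k}^\kappa|x_j|+M\xi_k
\]
for all $k$, all $M$, and all real $x_1,\dots,x_k$ with $|x_j|\le M$ and $|x_{j+1}-x_j|\le M\g_j$.
\end{lemma}
\begin{proof}
For $l\ge0$, put $\theta_l=\theta2^{-(\kappa-1)(l+1)}$ and define
\[
R^l_0=0,\qquad R^l_j=R^l_{j-1}+\g_j\big(c_j-\theta_l\operatorname{sgn}R^l_{j-1}\big).
\]
Then $\E(R^l_j)^2\le\E(R^l_{j-1})^2-2\theta_l\g_j\E|R^l_{j-1}|+4\g_j^2$, so
\[
\sum_j\g_{j+1}\E|R^l_j|\le\frac2{\theta_l}\sum_j\g_j^2 .
\]
Let $R_j=\sum_l2^{-l\kappa/2}|R_j^l|$ and $\sigma=1-\kappa/2>0$. Since $2^{-l\kappa/2}/\theta_l=O(2^{-l\sigma})$, we have $\sum\g_{j+1}R_j<\infty$ almost surely. Also $|R_j-R_{j-1}|=O(\g_j)$, so $\sum\g_jR_j<\infty$ and $\sum|R_j^2-R_{j-1}^2|<\infty$. Thus $R_j$ converges, and its limit is zero because $\sum\g_j=\infty$. Define
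\[
\xi_k=R_k+2\sum_{j<k}\pi_{j+1,k}^\sigma(\g_j+\g_{j+1})R_j .
\]
Dominated convergence gives $\xi_k\to0$, and \eqref{tele} gives $\sum\g_{k+1}\xi_k<\infty$.

For $z\in(0,1]$, let $\psi_l(z)=\min(z,2^{-l})-\min(z,2^{-l-1})$. Then $\sum_l\psi_l(z)=z$. As $\psi_l(z)>0$ only for $z>2^{-l-1}$, we also have $\sum_l\theta_l\psi_l(z)\le\theta z^\kappa$. Fix $k$ and $l$, and put $\phi_j=\psi_l(\pi_{j,k})x_j$. Summation by parts in the recursion for $R^l$ gives
\begin{equation}\label{parts}
\Big|\sum_{j\le k}\g_jc_j\phi_j\Big|\le\theta_l\sum_{j\le k}\g_j|\phi_j|+|R^l_k\phi_k|+\sum_{j<k}|R^l_j|\,|\phi_{j+1}-\phi_j|.
\end{equation}
Here $|\phi_k|\le2^{-l}M$. The function $\psi_l$ is $1$-Lipschitz and constant above $2^{-l}$. Moreover, $\pi_{j+1,k}-\pi_{j,k}=\g_{j+1}\pi_{j+1,k}$ and $\pi_{j+1,k}\le2\pi_{j,k}$. Therefore
\[
|\phi_{j+1}-\phi_j|\le M(\g_j+\g_{j+1})\min(\pi_{j+1,k},2^{1-l})
\le2M(\g_j+\g_{j+1})\pi_{j+1,k}^\sigma2^{-l\kappa/2}.
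\]
Summing \eqref{parts} over $l$ proves the lemma.
\end{proof}

For $\kappa\in(1,2)$, measure the recent variation of $Z$ by the vector
\[
W_k=\sum_{j=1}^k\pi_{j,k}^\kappa|Z_j-Z_{j-1}|.
\]
By \eqref{tele}, $\|W_k\|\le2M_k$. Call a sequence $\xi_k\ge0$ \emph{negligible} if it does not depend on $\alpha$, tends to zero, and satisfies $\sum\g_{k+1}\xi_k<\infty$. We consider two conditions on a sample path. In both, ``large $k$'' refers to a threshold independent of $\alpha$.

\emph{Condition A($\kappa$).} For every $\eps\in(0,1/2]$ there is a negligible $\xi_k$ such that, for all large $k$ and some $P_k\in\PP_\eps$,
\begin{equation}\label{condA}
|\zeta_k-\alpha(P_k-P)Z_k|\le\eps PW_k+\xi_kM_k\qquad\text{for all }\alpha\in[0,1].
\end{equation}

\emph{Condition B.} There is a negligible $\xi_k$ with $\|\zeta_k\|\le\xi_kM_k$ for all large $k$ and all $\alpha\in[0,1]$.

\begin{lemma}\label{compare}
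Let $\g_k\to0$. Suppose that either Condition A($\kappa$) holds for some $\kappa\in(1,2)$ with $w(1-p_0)<\kappa$, or Condition B holds. Then
\begin{equation}\label{goal}
\sup_{\alpha\in[0,1]}\big\|Q_n/h_n-q_\alpha\big\|\longrightarrow0 .
\end{equation}
For $\alpha=1$, we also have $Z_n/t_n\to g_1$.
\end{lemma}
\begin{proof}
We argue under Condition A($\kappa$) and point out the change for Condition B. Either condition implies $\sup_\alpha\|\zeta_k\|/M_k\to0$.

\emph{Step 1: discount factors away from one.} Fix $\delta>0$ and let $\alpha\le1-\delta$. For large $k$, \eqref{Zrec} gives
\[
\|Z_{k+1}-J^*_\alpha\|\le(1-\delta\eta_{k+1})\|Z_k-J^*_\alpha\|+\eta_{k+1}\|\zeta_k\|.
\]
So, for large $s$ and $n>s$,
\[
\|Z_n-J^*_\alpha\|\le e^{-\delta(t_n-t_s)}(M_s+1/\delta)+\delta^{-1}\max_{s\le k<n}\|\zeta_k\| .
\]
Letting $n$ and then $s$ tend to infinity, and using \eqref{Qdec}, we find that $\|Q_n-Q^\dagger\|/M_n\to0$ uniformly in $\alpha\le1-\delta$. In particular $\|Q_n\|\le C/\delta+M_n/2$ from some index on, so $M_n$ is bounded uniformly in these $\alpha$. Hence \eqref{goal} holds on $[0,1-\delta]$.

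\emph{Step 2: a barrier near $\alpha=1$.} Fix $\kappa_0\in(1,\kappa)$ with $w(1-p_0)<\kappa_0$, and put $L=2/(\kappa-\kappa_0)>1$. Take $\eps\le1/2$ so small that $\eps w\le1/2$ and $\chi:=1-(L+2)\eps$ satisfies $\chi\ge0$ and $w(1-\chi p_0)\le\kappa_0$.

Choose $s$ such that $\sum_{k\ge s}\g_{k+1}\xi_k\le\eps$ and such that, for $k\ge s$, \eqref{condA} holds, $\xi_k\le\eps$, $\eta_{k+1}\le\eps$, and
\begin{equation}\label{small}
L(1-\g_{k+1})^\kappa+\kappa_0\g_{k+1}\le L(1-\kappa_0\g_{k+1}).
\end{equation}
The last inequality holds for small step-sizes because $L(\kappa-\kappa_0)>\kappa_0$. Note that $\|\zeta_k\|\le4\eps M_k$ for $k\ge s$.

Let $\alpha\ge1-\eps$, and take $X_k,e_k$ from Lemma \ref{reference}. Define $B_k=X_k+b_k$, where the scalars $b_k$ and $m_k$ are given by
\begin{align*}
b_s&=\|Z_s-X_s\|,& b_{k+1}&=b_k+e_k+\eta_{k+1}(\eps m_k+\xi_kM_k),\\
m_s&=2M_s,& m_{k+1}&=(1-\g_{k+1})m_k+\|B_{k+1}-B_k\|.
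\end{align*}
We claim that the gap $D_k=B_k-Z_k$ satisfies
\begin{equation}\label{claim}
D_k\ge0,\qquad W_k\le LD_k+m_k\qquad(k\ge s).
\end{equation}
The second inequality says that a state whose estimate has recently varied a lot lies well below the barrier. This gap offsets the noise caused by the variation.

The claim holds at $k=s$. Assume it at $k$, and write $\g=\g_{k+1}$ and $\eta=\eta_{k+1}$. Since $D_k\ge0$, we have $P_kZ_k\le P^\eps B_k-(1-\eps)PD_k$. Using \eqref{condA}, \eqref{claim} and $\alpha(1-\eps)\ge1-2\eps$, we obtain
\[
\zeta_k+\alpha PZ_k\le\alpha P^\eps B_k-\chi PD_k+\eps m_k+\xi_kM_k .
\]
Now $(PD_k)(i,u,v)\ge p_0D_k(i)$ and $T^\eps(\alpha B_k)\le T^\eps(\alpha X_k)+b_k$. By \eqref{val} and \eqref{Zrec},
\begin{align*}
Z_{k+1}&\le(1-\eta)(B_k-D_k)+\eta\big(T^\eps(\alpha X_k)+b_k-\chi p_0D_k+\eps m_k+\xi_kM_k\big)\\
&\le B_{k+1}-(1-\eta+\eta\chi p_0)D_k .
\end{align*}
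Thus $D_{k+1}=(1-\kappa_0\g)D_k+d$ for some vector $d\ge0$. In particular, $D_{k+1}\ge0$ and $|D_{k+1}-D_k|\le d+\kappa_0\g D_k$. By \eqref{small} and $L>1$,
\begin{align*}
W_{k+1}&=(1-\g)^\kappa W_k+|Z_{k+1}-Z_k|\\
&\le\big(L(1-\g)^\kappa+\kappa_0\g\big)D_k+d+m_{k+1}\le LD_{k+1}+m_{k+1}.
\end{align*}
This proves \eqref{claim}.

Under Condition B, take $P_k=P$ and keep the same $B_k$. There is no term $PW_k$, so the same computation gives $D_{k+1}\ge(1-\eta)D_k\ge0$. The second half of \eqref{claim} and the requirements involving $\kappa_0$ and $L$ are then not needed.

\emph{Step 3: the height of the barrier.} Summing the recursion for $m_k$ and using Lemma \ref{reference},
\[
\sum_{k=s}^{n-1}\g_{k+1}m_k\le m_s+\sum_{k=s}^{n-1}\|B_{k+1}-B_k\|\le2M_s+3h_n+b_n .
\]
Hence $b_n\le b_s+\sum_{k=s}^{n-1}e_k+\eps w(2M_s+3h_n+b_n+M_n)$. Put $K_s=t_s+\sup_\alpha M_s$, so that $b_s\le K_s$. Since $\eps w\le1/2$ and $Z_n\le X_n+b_n$, Lemma \ref{reference} gives an upper bound on $Z_n-h_ng_1$. Conditions A and B are preserved when the agents are exchanged and the payoffs negated, so the matching lower bound also holds. Therefore
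\begin{equation}\label{Zbound}
\|Z_n-h_ng_1\|\le C\big(K_s+\eps h_n+\omega(h_n)+\eps M_n\big),\qquad n\ge s,\ \alpha\ge1-\eps .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{Qdec}, $\|\zeta_n\|\le4\eps M_n$ and $1-\alpha\le\eps$, the bound \eqref{Zbound} also holds for $\|Q_n-h_nq_1\|$, with a larger $C$. Its right side is nondecreasing in $n$, so $M_n\le C(K_s+h_n)+C\eps M_n$. For small $\eps$ it follows that $M_n\le C(K_s+h_n)$, and then
\[
\|Q_n/h_n-q_\alpha\|\le C\Big(\frac{K_s}{h_n}+\eps+\frac{\omega(h_n)}{h_n}+(1-\alpha)^\nu\Big).
\]
Let $0<\delta\le\eps$. As $\inf_{\alpha\ge1-\delta}h_n\to1/\delta$, this estimate and Step 1 give
\[
\limsup_n\sup_{\alpha\in[0,1]}\|Q_n/h_n-q_\alpha\|\le C\big(\delta K_s+\eps+\delta\,\omega(1/\delta)+\delta^\nu\big).
\]
The index $s$ does not depend on $\delta$. Letting $\delta\to0$ and then $\eps\to0$ proves \eqref{goal}. The last assertion follows from \eqref{Zbound} and the bound on $M_n$.
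\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider Algorithm \ref{alg} in any finite two-player zero-sum stochastic game. Assume one of the following:
\begin{enumerate}
\item[(a)] $\sum\g_k=\infty$, $\sum\g_k^2<\infty$ and $0<w<2w^*$;
\item[(b)] $\g_k=ck^{-\beta}$ with $c>0$ and $2/3<\beta<1$, and $w>0$ is arbitrary.
\end{enumerate}
Then, with probability one,
\[
\sup_{\alpha\in[0,1]}\Big\|\frac{Q_n}{h_n}-q_\alpha\Big\|\to0
\qquad\text{and}\qquad
\sup_{\alpha\in[0,1]}\Big\|\frac{\V[Q_n]}{h_n}-g_\alpha\Big\|\to0 .
\]
In particular, for $\alpha=1$, the vector $\V[Q_n]/(w\sum_{k\le n}\g_k)$ converges almost surely to the long-run average value $g_1$.
\end{theorem}
\begin{proof}
The second limit follows from the first by \eqref{val}. After discarding finitely many iterations we may assume $\g_k\le1/2$. This shifts $t_n$ by a constant. Since $h_n$ is an increasing concave function of $t_n$ that vanishes at zero, it changes by a factor tending to one uniformly in $\alpha$. Put
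\[
E_k=\sum_{j\le k}\g_j\pi_{j,k}(\widehat P_j-P).
\]

(a) Choose $\kappa\in(1,2)$ with $w(1-p_0)<\kappa$. It suffices to verify Condition A($\kappa$) almost surely for each rational $\eps$. For each $(a,y)$ with $p(y|a)>0$, apply Lemma \ref{noise} with
\[
c_j=\mathbf 1\{Y_j(a)=y\}-p(y|a),\qquad\theta=\eps p(y|a)/2 .
\]
The other entries of $\widehat P_j-P$ vanish almost surely. The choice $x_j=1$ shows that $P_k:=P+E_k$ lies in $\PP_\eps$ for large $k$.

Next take $x_j=J_j(y)-Z_k(y)$, which is admissible with $M=(2w+2)M_k$ by Lemma \ref{dec}. We have $\g_j|J_j-Z_j|\le|Z_j-Z_{j-1}|$. Also $\sum_{j<l}\g_j\pi_{j,k}^\kappa\le\pi_{l,k}^\kappa$ by \eqref{tele}. Therefore
\[
\sum_{j\le k}\g_j\pi_{j,k}^\kappa|J_j-Z_k|
\le W_k+\sum_{l\le k}|Z_l-Z_{l-1}|\sum_{j<l}\g_j\pi_{j,k}^\kappa\le2W_k .
\]
By \eqref{zeta},
\[
\zeta_k-\alpha E_kZ_k=\pi_{0,k}(Q_0/w-r)+\alpha\sum_{j\le k}\g_j\pi_{j,k}(\widehat P_j-P)(J_j-Z_k).
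\]
The sequence $\pi_{0,k}$ is negligible, and so is any finite sum of negligible sequences. Summing the estimate of Lemma \ref{noise} over $y$ thus gives \eqref{condA}, and Lemma \ref{compare} applies.

(b) Summation by parts gives
\[
\sum_{j\le k}\g_j\pi_{j,k}(\widehat P_j-P)J_j=E_kJ_k-\sum_{j<k}\pi_{j,k}E_j(J_{j+1}-J_j).
\]
So $\|\zeta_k\|\le\xi_kM_k$ with $\xi_k=C(\pi_{0,k}+\|E_k\|+\sum_{j<k}\g_j\pi_{j,k}\|E_j\|)$. Lemma \ref{noise}, with $x_j=1$ and $\theta$ arbitrarily small, shows that $E_k\to0$ almost surely.

The variance $s_k$ of an entry of $E_k$ satisfies $s_k\le(1-\g_k)^2s_{k-1}+\g_k^2$. Since $\g_{k-1}/\g_k=1+o(\g_k)$, induction gives $s_k=O(\g_k)$. Because $3\beta/2>1$, we get $\sum\g_k\E\|E_k\|<\infty$. By \eqref{tele}, $\xi_k$ is almost surely negligible. Thus Condition B holds, and Lemma \ref{compare} applies.
\end{proof}

\begin{remark}
By Remark \ref{contains}, part (a) contains \cite[Theorem 2]{dkb}. Choosing $w$ requires no model information, since every $w<2$ is admissible in (a) and every $w>0$ in (b). The model-free version in \cite{dkb} instead estimates its bound on $w$ and assumes that the iterates are bounded.
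\end{remark}

\subsection{Extension to the asynchronous setting}
Now only some entries are updated at each iteration. Let $I_k(a)\in\{0,1\}$ indicate that $a$ is sampled at iteration $k$, and let $N_k(a)=\sum_{j\le k}I_j(a)$. Given the history and $I_k$, a sampled next state $Y_k(a)$ has distribution $p(\cdot|a)$. A sampled entry is updated as in Algorithm \ref{alg} with step-size $1/N_k(a)$, and the other entries are unchanged. We define $t_n$, $h_n$ and $Z_n$ using $\g_k=1/k$.

\begin{assumption}\label{freq}
Almost surely, there are $\sigma>0$ and $\mu(a)>0$ such that $N_k(a)=\mu(a)k+O(k^{1-\sigma})$ for all $a\in A$.
\end{assumption}

This covers cyclic sweeps, independent sampling with full support, and any trajectory on which the triples form an irreducible Markov chain. If the trajectory uses restarts, the game itself may have absorbing states.

\begin{theorem}\label{async}
Under Assumption \ref{freq}, the conclusions of Theorem \ref{main} hold for the asynchronous algorithm, in every finite game and for every $w>0$.
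\end{theorem}
\begin{proof}
We may take $\sigma\le1/3$. The implied constants below depend on the sample path, but not on $\alpha$. By Azuma's inequality and the Borel--Cantelli lemma,
\[
\sum_{j\le k}I_j(a)\mathbf 1\{Y_j(a)=y\}=\mu(a)p(y|a)k+O(k^{1-\sigma}).
\]
Every step-size used at iteration $j$ is $O(1/j)$, so $\|J_{j+1}-J_j\|=O(M_j/j)$. If a sequence $z_j$ has partial sums $ck+O(k^{1-\sigma})$, summation by parts therefore gives
\[
\sum_{j\le k}z_jJ_j=ckZ_k+O(k^{1-\sigma}M_k).
\]
Once $N_k(a)\ge1$, the entry $Q_k(a)$ is the average of its targets:
\[
Q_k(a)=wr(a)+\frac1{N_k(a)}\sum_{j\le k}I_j(a)\big[w\alpha J_j(Y_j(a))+(1-w)J_j(i)\big].
\]
Apply the preceding estimate with $z_j=I_j(a)$ and with $z_j=I_j(a)\mathbf 1\{Y_j(a)=y\}$, and compare with \eqref{Qdec}. This gives $\|\zeta_k\|=O(k^{-\sigma}M_k)$. So Condition B holds, and Lemma \ref{compare} applies.
\end{proof}

\begin{remark}
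For $\alpha=1$, the step-sizes of different entries cannot be arbitrary. Take one state, $w=1$, $Q_0=0$, a single action for agent 2, and two actions for agent 1 with payoffs $1/3$ and $\rho\in[1/3,1]$. Update the two entries with step-sizes $3\g_k\le1$ and $\g_k$, respectively. By induction, $\V[Q_n]=\sum_{k\le n}\g_k$ for every such $\rho$, whereas $g_1=\rho$.
\end{remark}

\section{Relation between the Iterates and Optimal Play}
Without discounting, near-optimal stationary strategies need not exist \cite{bigmatch}. One therefore cannot simply play greedily with respect to the last table. Instead, we use earlier tables in reverse order.

Fix $s$ with $\eta_k\le1$ for $k>s$. Given $Q_s,\dots,Q_{n-1}$, agent 1 selects each index $k\in\{s,\dots,n-1\}$ independently with probability $\eta_{k+1}$. The selected indices are assigned to successive stages of the game in decreasing order. In state $i$, at a stage with index $k$, the agent plays an optimal mixed action of $Q_k(i,\cdot,\cdot)$. After the indices run out, it plays arbitrarily.

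\begin{corollary}\label{play}
Let $\alpha=1$, in the setting of Theorem \ref{main}(b) or Theorem \ref{async}. For almost every training path, this strategy guarantees an expected average payoff of at least $g_1(i)-o(1)$ in the game with $\lfloor t_n\rfloor$ stages. The bound is uniform over initial states $i$ and strategies of agent 2. The symmetric statement holds for agent 2.
\end{corollary}
\begin{proof}
Fix the training path. Condition B holds and $M_n=O(t_n)$, so $\sum_{k<n}\eta_{k+1}\|\zeta_k\|=o(t_n)$ by Kronecker's lemma. Any iterations discarded in the proof of Theorem \ref{main} affect only a bounded number of stages.

Reveal the selections one index at a time, from $n-1$ downward. By \eqref{Qdec}, an optimal mixed action for $Q_k$ is also optimal for $r+\zeta_k+PZ_k$. Suppose the state is $y$ just before index $k$ is considered. By \eqref{Zrec}, the expected payoff at that index, plus the expected value of $Z_k$ at the resulting state, is at least $Z_{k+1}(y)-\eta_{k+1}\|\zeta_k\|$. Summing over $k$ and using Lemma \ref{compare}, the expected total payoff over the selected stages is at least
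\[
Z_n(i)-\|Z_s\|-\sum_{k=s}^{n-1}\eta_{k+1}\|\zeta_k\|=t_ng_1(i)-o(t_n).
\]
The expected absolute difference between the number of selected stages and $\lfloor t_n\rfloor$ is at most $\sqrt{t_n}+t_s+1$. Since $|r|\le1$, the claim follows.
\end{proof}

\section{A Finite-Time Bound}
For $w\le1$, which includes standard minimax Q-learning, each sampled update is monotone and nonexpansive. The barrier can then be chosen in advance, and this gives a rate.

\begin{theorem}\label{rate}
Run Algorithm \ref{alg} with $\alpha=1$, $0<w\le1$, $Q_0=0$ and a constant step-size $\g\le1/2$. If $t_n=nw\g\ge1$ and $0<\delta\le1/2$, then with probability at least $1-\delta$,
\[
\Big\|\frac{\V[Q_n]}{t_n}-g_1\Big\|\le C\Big(\sqrt{\g\log(n/\delta)}+\frac{\omega(t_n)}{t_n}\Big).
\]
For $w=1$ and $\g=n^{-2\nu/(1+2\nu)}$, the error is thus of order $n^{-\nu/(1+2\nu)}$ up to logarithms. In MDPs and turn-based games this order is $n^{-1/3}$.
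\end{theorem}
\begin{proof}
Put $\eta=w\g$ and $\eps=C_1\sqrt{\g\log(n/\delta)}$, with $C_1$ large. Since $\|Q_n\|\le t_n$, we may assume $\eta\le\eps\le1/2$. We may also start from $Q_0=wr$, because this changes $Q_n$ by at most one.

Take $X_k,e_k$ from Lemma \ref{reference} with $s=0$, and define the deterministic vectors
\[
B_k=X_k+\sum_{j<k}e_j+\eps t_k,\qquad F_k=B_{k-1}+(B_k-B_{k-1})/\g .
\]
Then $B_0=0$ and $\|B_{k+1}-B_k\|\le7\eta$. It follows that $\sum_{j\le k}\g\pi_{j,k}F_j=B_k$ and $\|F_j-B_k\|\le7(1+\g(k-j))$ for $j\le k$. The definition of $e_k$ gives
\begin{equation}\label{super}
F_{k+1}\ge w(T^\eps B_k+\eps)+(1-w)B_k .
\end{equation}

We have $\sum_{l\ge0}\g^2(1-\g)^{2l}(1+\g l)^2\le C\g$. Hoeffding's inequality and a union bound show that, for $C_1$ large enough, with probability at least $1-\delta/2$,
\[
P+E_k\in\PP_\eps,\qquad\Big\|\sum_{j\le k}\g\pi_{j,k}(\widehat P_j-P)(F_j-B_k)\Big\|\le\eps\qquad(0\le k\le n).
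\]
Work on this event, and suppose $J_j\le F_j$ for $1\le j\le k$, which is vacuous for $k=0$. Unrolling the update and using $w\le1$, we get
\[
Q_k\le w\Big(r+\sum_{j\le k}\g\pi_{j,k}\widehat P_jF_j\Big)+(1-w)B_k\le w(r+P^\eps B_k+\eps)+(1-w)B_k .
\]
By \eqref{super}, $J_{k+1}\le F_{k+1}$. Induction, Lemma \ref{reference} and $t_n\ge1$ now yield
\[
\V[Q_n]\le F_{n+1}\le B_n+7\le t_ng_1+C\big(\eps t_n+\omega(t_n)\big).
\]
Exchanging the agents gives the lower bound.
\end{proof}

\section{Conclusions}
We have shown that generalized minimax Q-learning learns the value of every finite zero-sum stochastic game, with or without discounting, and that the convergence is uniform in the discount factor. The proof replaces the contraction property by a comparison with games whose transitions are slightly perturbed. We also obtained an asynchronous version, asymptotically optimal strategies and a finite-time bound.

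Two questions remain open. We do not know whether the restriction $w<2w^*$ is necessary at $\alpha=1$ when the step-sizes are only square summable. Also, the finite-time bound covers only $w\le1$, with a constant that depends on the game, and it would be useful to know whether over-relaxation improves its exponent.

\end{document}
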